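# Online Multi-Commodity Facility Location with General Facility Costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility Location Problem, Multi-Commodity Facility Location, General Facility Costs, Online Algorithms, Competitive Analysis.

**Abstract:** We study the *Online Multi-Commodity Facility Location* problem (OMCFL) with $k$ services and at most $n$ requests, where the cost of a facility depends arbitrarily on its location and on the services it offers. We consider randomized algorithms that know $n$, face an oblivious adversary, and have unrestricted running time. In metric spaces, we show that the optimal competitive ratio is
$$\Theta\Big(\sqrt{k\,(1+\log n/\log k)}\Big)$$
whenever $(\log n)^{1+\varepsilon}\le k\le n^2$, for any fixed $\varepsilon>0$. For smaller $k$, we determine it up to a factor of $O((\log\log n)^4)$. The previous bounds were $\Omega(\sqrt k+\log n/\log\log n)$ and, only for restricted costs, $O(\sqrt k\log n/\log\log n)$. Neither is tight. For non-metric distances and $m$ locations, we give an $O(\sqrt k\log(nk)\log(mnk))$-competitive algorithm, which is optimal up to the logarithmic factors when $k\le n^2$.

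## 1 INTRODUCTION

A provider that expands as demand appears must choose where to build and what to offer at each site. The price of a site is seldom the sum of the prices of its services. Some services share equipment, others are incompatible, and these relations vary from place to place. The provider thus faces two kinds of uncertainty: where future clients will be, and what they will ask for. The price of each kind alone is well understood. This paper asks how the two combine.

Markarian (Markarian, 2021) studied the non-metric online problem with linear costs, that is, an opening cost plus one installation cost per service. That paper closes by asking for online algorithms for general facility costs, in the metric and in the non-metric case. We take up this question, in the model of Castenow *et al.* (Castenow et al., 2020).

**Definition 1.** (OMCFL with General Facility Costs) *We know in advance a set $S$ of $k$ services and a finite set of facilities. Facility $\varphi$ has a location, a fixed set $\sigma_\varphi\subseteq S$ of offered services, and an opening cost $f_\varphi>0$. Many facilities may share a location. At most $n$ requests arrive one by one. Request $r$ has a location and asks for a nonempty set $S_r$ of services, each offered by some facility. It must be connected, at once and irrevocably, to open facilities that together offer $S_r$. Connecting $r$ to $\varphi$ costs their distance $d(r,\varphi)$, however many services $\varphi$ supplies. The objective is the sum of the opening and connecting costs.*

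A general cost function is represented by one facility for each location and each subset of $S$. We assume neither monotonicity nor subadditivity. Distances form a metric unless stated otherwise.

## 2 OUR CONTRIBUTION

A randomized algorithm has competitive ratio $R$ if its expected cost on every fixed request sequence is at most $R\cdot Opt$, where $Opt$ is the optimal offline cost. Our algorithms know $n$, and we make no claim about their running time. Throughout, $n\ge4$, $\log$ has base 2, and
$$h=1+\frac{\log n}{\log(k\log n)}.$$

We prove the following results.

- For $k\le n^2$, every randomized algorithm has ratio $\Omega(h+\sqrt{kh})$, already on the line (Theorem 1).
- For general costs in any metric, ratio $O_\varepsilon(\sqrt{kh})$ is achievable when $k\ge(\log n)^{1+\varepsilon}$. For smaller $k$, our upper bound is within $O((\log\log n)^4)$ of the lower bound. For every $k$, it is $O(\sqrt k\log n/\log\log n)$ (Theorem 2).
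- For general costs and non-metric distances to $m$ locations, ratio $O(\sqrt k\log(nk)\log(mnk))$ is achievable (Theorem 3).

Think of $h$ as the number of distance scales an adversary can use. The prices of the two kinds of uncertainty, $h$ and $\sqrt k$, neither add nor multiply. For example, if $\sqrt k\le n\le k^{O(1)}$, the optimal ratio is $\Theta(\sqrt k)$: an arbitrary metric with arbitrary costs is then no harder than a single point.

The upper bound comes from the following trade-off. Near an optimal facility, the algorithm opens about $c$ random facilities at each scale. It chooses their distributions so that the services they miss cost about $k/c$ *over all scales together*. Balancing $ch$ against $k/c$ gives $\sqrt{kh}$. A second mechanism keeps a request from being connected to too many facilities.

**Outline.** Section 3 discusses earlier work, and Section 4 proves the lower bound. Section 5 describes the algorithm, which is analyzed in Section 6. Section 7 lists what remains open.

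## 3 RELATED WORK

Offline, Ravi and Sinha (Ravi and Sinha, 2010) gave an $O(\log k)$-approximation for metric multi-commodity facility location with subadditive costs. Fleischer *et al.* (Fleischer et al., 2006) treated non-metric distances. Constant factors are known for ordered installation costs (Shmoys et al., 2004) and hierarchical costs (Svitkina and Tardos, 2010).

Online, the metric problem with one service has ratio $\Theta(\log n/\log\log n)$ (Meyerson, 2001; Fotakis, 2008). On a single point, OMCFL is *Online Set Cover* with $k$ elements (Alon et al., 2009). The non-metric problem was studied for one service in (Alon et al., 2006). It was studied for linear costs in (Markarian, 2021), where services can also be added to an open facility.

The closest work is (Castenow et al., 2020). It proves a lower bound of $\Omega(\sqrt k+\log n/\log\log n)$ for metric OMCFL. It also gives a deterministic $O(\sqrt k\log n)$-competitive algorithm and a randomized $O(\sqrt k\log n/\log\log n)$-competitive one. Both require that, at each location, the cost per service is smallest for the full set $S$. We know of no better bounds. Our lower-bound instances satisfy this condition.

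We borrow several ideas. The lower bound interleaves the constructions of Fotakis and of Castenow *et al.* Opening a facility with probability proportional to a payment is due to Meyerson. Multiplicatively growing fractions come from (Alon et al., 2006). Our greedy lists are a threshold form of universal set cover (Jia et al., 2005). Our sampling distributions follow the regularized leader (Shalev-Shwartz, 2012). Lemma 1 is a variant of online rounding for uniform facility costs (Lattanzi et al., 2026), and we prove the form we need.

## 4 LOWER BOUND

We combine two observations. The first is the lower bound of (Fotakis, 2008), which applies when only one service is ever requested.

**Observation 1.** *On the line with unit facility costs, every randomized algorithm has ratio $\Omega(\log n/\log\log n)$, and hence $\Omega(h)$.*

**Observation 2.** *Let $w,\ell\ge1$ be integers with $w^2\ell\le k$, and let $\beta=2w\ell$. On the line, with facility cost $\max\{1,|\sigma|/(w\ell)\}$ for every service set $\sigma$, every randomized algorithm has ratio at least $w\ell/6$ on sequences of at most $\beta^{\ell+1}$ requests.*

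*Proof.* By Yao's principle, it suffices to consider a deterministic algorithm, with cost $Alg$, on a random input. Draw independent uniform signs $\xi_1,\dots,\xi_\ell$ and let $x_j=\sum_{i\le j}\xi_i\beta^{-i}$. Facilities are available at all points of this form. Phase $j=1,\dots,\ell$ consists of $w$ blocks. Each block draws an independent uniform service and requests it $\beta^j$ times at $x_j$. There are at most $2w\beta^\ell\le\beta^{\ell+1}$ requests.

One facility at $x_\ell$ with all drawn services costs 1. Connecting to it costs at most $\sum_j w\beta^j\cdot2\beta^{-j-1}=1$. Hence $Opt\le2$.

Call a facility *near* in phase $j$ if its distance from $x_j$ is less than $\beta^{-j}$. Let $K_j$ be the total cost of the near facilities open at the end of phase $j$. The possible values of $x_j$ are at least $2\beta^{-j}$ apart. So a facility opened in phase $i\le j$ is near in phase $j$ with probability at most $2^{i-j}$, and $\sum_j\mathbb E[K_j]\le2\,\mathbb E[Alg]$.

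Call a block *lucky* if, when it starts, an open near facility offers its service. In phase $j$, this has probability at most $w\ell\,\mathbb E[K_j]/k$. The expected number of lucky blocks is therefore at most $(w^2\ell/k)\cdot2\,\mathbb E[Alg]\le2\,\mathbb E[Alg]$. In every other block, the algorithm pays at least 1, for an opening or for connections. Thus $w\ell\le3\,\mathbb E[Alg]$. □

If $n\ge(2k)^2$, take $\ell=\min\{k,\lfloor\log n/\log 2k\rfloor-1\}$ and $w=\lfloor\sqrt{k/\ell}\rfloor$. Then $\beta\le2k$, there are at most $n$ requests, and $w\ell=\Omega(\min\{k,\sqrt{kh}\})$. When $k<h$, Observation 1 already gives $\Omega(h+\sqrt{kh})$.

If $\sqrt k\le n<(2k)^2$, then $h<3$. Use a single point, $\ell=1$, $w=\lfloor\sqrt k\rfloor$, and one request per block. Every unlucky block forces an opening, so the same argument gives $\Omega(\sqrt k)$. We have shown the following.

**Theorem 1.** (Lower Bound). *For $k\le n^2$, every randomized algorithm for metric OMCFL has competitive ratio $\Omega(h+\sqrt{kh})$. This holds on the line, with subadditive facility costs that depend only on the number of offered services.*

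## 5 ONLINE ALGORITHM

We round all facility costs up to powers of 4, losing a factor of at most 4. The algorithm has parameters $b\ge9$, $c\ge1$, and $\mu\in[k^{4/9},k]$, chosen in Section 6. Put
$$M=(k/\mu)^{1/5},\qquad \tau=\mu/M,\qquad Q=\log(8kb),\qquad \Lambda=4\ln(2k).$$
Note that $M^4\le\mu$.

The algorithm uses a subroutine for single services. The subroutine receives *demands* $(x,s,\alpha)$, consisting of a point, a service, and a budget. It computes a *payment* of at most $\alpha$. It then either *accepts* the demand, having connected it to a facility offering $s$, or *rejects* it, in which case the payment is exactly $\alpha$.

**Lists.** Given a set of facilities, a set $X\subseteq S$, and $\lambda>0$, we form a *list* as follows. Scan the facilities by nondecreasing cost. Keep a facility if it offers at least $\lambda$ services of $X$ that no previously kept facility offers. The list has at most $|X|/\lambda$ members and satisfies:

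> **(L)** For every scanned $\varphi$, the members of cost at most $f_\varphi$ offer all but fewer than $\lambda$ services of $\sigma_\varphi\cap X$.

We write $\mathcal L_r(R,X,\lambda)$ for the list formed from the facilities within distance $R$ of $r$.

**Online Algorithm for Metric OMCFL.** When $r$ arrives, let
$$D_r=\max_{s\in S_r}\ \min_{\varphi:\,s\in\sigma_\varphi}\big(f_\varphi+d(r,\varphi)\big),\qquad U=S_r,\qquad \alpha=\frac{D_r}{nk}.$$
Repeat the following *round*, doubling $\alpha$ after each, and stop as soon as $U$ is empty.

1. While some $\varphi$ has $\sigma_\varphi\cap U\ne\emptyset$ and $\alpha|\sigma_\varphi\cap U|\ge d(r,\varphi)+f'_\varphi$, open it, connect $r$ to it, and remove $\sigma_\varphi$ from $U$. Here $f'_\varphi=0$ if $\varphi$ was opened earlier in Step 1 or 3, and $f'_\varphi=f_\varphi$ otherwise.
2. For each $s\in U$, submit $(r,s,\alpha)$ to the subroutine. Remove the accepted services from $U$.
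3. For each power of two $\rho\in[\alpha/(2b),2k\alpha]$, form the three lists
$$\mathcal L_r(\rho,S,\mu M),\qquad \mathcal L_r(3\rho,S,\tau/2),\qquad \mathcal L_r(\rho,U,\tau).$$
For each such list $\mathcal L_r(R,X,\lambda)$, draw an independent uniform $\xi\in[0,1]$ and open every member $\varphi$ with
$$\xi f_\varphi\le\frac{\alpha|U|\lambda}{Q|X|}.$$

Step 1 empties $U$ once $\alpha\ge D_r$. So the solution is feasible, and at most $N=nk(\log(nk)+2)$ demands are submitted. The rest of this section describes the subroutine.

**Moments.** For a demand $(x,s,\alpha)$, a clock $t$ runs from 0 to at most
$$t^*=\min_{\varphi:\,s\in\sigma_\varphi}\max\{f_\varphi,d(x,\varphi)\}.$$
Each value $t\in(0,t^*)$ that the clock takes is a *moment* for $s$, located at $x$. Its *scale* is the power $\rho$ of $b$ with $\rho\le t<b\rho$. The moment *hits* $\varphi$ if $s\in\sigma_\varphi$ and $d(x,\varphi)\le\rho$.

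**Groups and Batches.** Let $F(\varphi,R)$ be the set of facilities of cost $f_\varphi$ within distance $R$ of $\varphi$. A *group* $g$ has a center facility $\varphi_g$ and a scale $\rho_g$. Its *class* is $f_g=f_{\varphi_g}$, and its family is $F_g=F(\varphi_g,9\rho_g)$.

For a probability distribution $z$ on facilities, write
$$z[s]=\frac1k+\sum_{\varphi:\,s\in\sigma_\varphi}z_\varphi .$$
A group draws a sequence of *batches*, which inherit its class and center. A batch $j$ has a size $T$ and a distribution $z$ on $F_g$. It opens each $\varphi\in F_g$ with probability $1-e^{-Tz_\varphi}$. For each service offered in $F_g$, it also opens one fixed member of $F_g$ offering that service, with probability $1-e^{-T/k}$. All coins are independent, and we call the opened facilities *sampled*.

The expected cost of the batch is at most $2Tf_g$. A service $s$ offered in $F_g$ has *intensity* $v_j(s)=Tz[s]$, and the batch misses it with probability at most $e^{-v_j(s)}$.

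A moment for $s$, at $x$ and of scale $\rho$, *reaches* an existing group $g$ and its existing batches if $\rho_g\le\rho$, $d(x,\varphi_g)\le10\rho$, and $s$ is offered in $F_g$. All of $F_g$ then lies within $19\rho$ of $x$. For a reached batch $j$, let $W_j$ be the total intensity for $s$ of $j$ and all *older* reached batches. The moment is *crowded* if the total intensity for $s$ of all reached batches exceeds $\Lambda$.

**Waiting.** Each batch $j$, of class $f_j$, keeps fractions $y_j(s)$, initially 0. A demand *waits* until one of the following happens.

- **(W1)** A sampled facility offering $s$ lies within $39\rho$ of $x$. We connect to it.
- **(W2)** The fractions $y_j(s)$ of the reached batches sum to at least 1. We connect through an anchor, as described below.
- **(W3)** The clock reaches $t^*$. We open a facility attaining $t^*$ and connect to it.

While the demand waits, the fraction of every reached batch grows by
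$$f_j\,\frac{dy_j(s)}{dt}=y_j(s)+\frac{v_j(s)}{(1+W_j)^2}.\tag{1}$$

**Anchors.** For each service $s$ and class $f$, we keep a set of points called anchors. In case (W2), let $f$ be the smallest class of a reached batch. Place mass $y_j(s)$ at the center of each reached batch, and scale these masses down to a measure $\nu$ of total mass 1. Let $R=10\rho$.

If no anchor for $(s,f)$ lies within $6R$ of $x$, we create one. Among the balls centered in the support of $\nu$ that have $\nu$-mass greater than $1/2$, take one of smallest radius. Its center becomes an anchor, and we open the facility nearest to it among those of cost $f$ offering $s$.

Some anchor now lies within $6R$ of $x$, and we connect to its facility. A facility of cost $f$ offering $s$ exists within $19\rho$ of $x$, so this connection costs at most $139\rho$.

**Payments.** The payment of a demand grows at a rate equal to the *probability* that the demand is still waiting. This probability is taken over all coins of the subroutine, past ones included, for the given sequence of demands. The clock keeps running even if the demand has stopped waiting in the actual run. If the clock reaches $t^*$, the demand is accepted. If the payment reaches $\alpha$ earlier, the clock stops and the demand is rejected. Thus the payment equals the expected waiting time.

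**Creating Groups and Batches.** Define
$$\chi(v)=\int_v^\infty\frac{e^{-w/2}}{w}\,dw,\qquad \psi(a)=2C\int_0^a\chi(cw)\,dw,$$
where $C\ge2$ is an absolute constant fixed in Lemma 3. The function $\psi$ is concave. Since $\int_0^\infty\chi=2$, we have $0\le\psi\le4C/c$. For a set $F$ of facilities and a score function $H$ on it, let
$$\mathrm{val}(F,H)=\max_z\Big(\sum_{\varphi\in F}z_\varphi H(\varphi)+\sum_{s\in S}\psi(z[s])\Big),\tag{2}$$
where $z$ ranges over the distributions on $F$.

Let $H_{\ge\rho}(\varphi)$ be the total payment so far at uncrowded moments of scale at least $\rho$ that hit $\varphi$, divided by $f_\varphi$.

A pair $(\varphi,\rho)$ *triggers* when the payments at moments of scale $\rho$ within $2\rho$ of $\varphi$ reach a total of $cf_\varphi$. We then create a group $g$ with center $\varphi$ and scale $\rho$, unless a group of that scale and class has its center within $8\rho$ of $\varphi$. Ties are broken in a fixed order.

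The new group has a score $H_g$ on $F_g$, initially equal to $H_{\ge b\rho}$. From then on, consider each payment at an uncrowded moment for $s$ that reaches $g$. We add it, divided by $f_g$, to the score of every member of $F_g$ offering $s$.

The group immediately draws a batch of size $c$. Every batch uses a distribution attaining $\mathrm{val}(F_g,H_g)$ at the time it is drawn. Let $f_g\,u_j(s)$ be the actual waiting time at uncrowded moments for $s$ that reach $g$ while $j$ is its latest batch. Put
$$m_j(s)=v_j(s)\big(e^{u_j(s)}-1\big).$$
The *load* of $j$ is $\sum_s\mathbb E[m_j(s)]$. When the latest batch has size $T$ and its load reaches $\Lambda^2T$, the group draws a batch of size $2T$.

Once $T>k\Lambda$, every moment that reaches the group is crowded, and the load stays 0. So each group draws $O(\log 2k)$ batches.

**Remark.** Payments, acceptances, groups, intensities, and crowdedness are deterministic functions of the demand sequence. Only the sampled facilities, the actual waiting, the fractions, and the anchors are random. In particular, the demands are independent of the subroutine's coins. After conditioning on the coins of Step 3, we may treat the demand sequence as fixed.

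## 6 COMPETITIVE ANALYSIS

We first show that the subroutine's expected cost is bounded by its payments. We then bound the payments near any one facility. Finally, we analyze the main algorithm.

**Cost of the Subroutine.**

**Lemma 1.** *The number of anchors for $(s,f)$ is at most $4\sum_{j:f_j\ge f}y_j(s)$, where the fractions take their final values.*

*Proof.* Let $Y$ be the measure that places these final fractions at the centers of their batches. Let $x_i,R_i,\nu_i$ be the data that created the $i$-th anchor, and let $B_i=B(x_i,R_i)$ and $2B_i=B(x_i,2R_i)$. Then $\nu_i\le Y$, and $\nu_i$ is supported in $B_i$. For $i<i'$, anchor $i$ is farther than $6R_{i'}$ from $x_{i'}$. This has two consequences.

(a) If $2B_{i'}$ meets $B_i$, then $R_{i'}\le R_i/9$. Otherwise $R_{i'}\ge R_i$, and anchor $i$ is within $4R_{i'}$ of $x_{i'}$.

(b) We have $\nu_i(2B_{i'})\le1/2$. Otherwise the ball that defined anchor $i$ has radius at most $4R_{i'}$ and meets $2B_{i'}$. This puts anchor $i$ within $6R_{i'}$ of $x_{i'}$.

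Process the anchors from last to first. Define the region $X_i$ as the union of $B_i$ and all parentless regions built so far that meet $B_i$. These regions become its children. Parentless regions remain pairwise disjoint, and by (a) and induction, $X_i\subseteq2B_i$.

Removing from each region its children leaves pairwise disjoint sets. By (b), such a set has $Y$-mass at least $1/2$ if the region has at most one child. In a forest, at least half of the nodes have at most one child. The bound follows. □

**Lemma 2.** *If $A$ is the sum of all payments, the expected cost of the subroutine is $O(A)$.*

*Proof.* Each connection, and each opening in (W3), costs at most a constant times the waiting time of its demand. These costs total $O(A)$ in expectation.

At any moment, $\sum_jv_j(s)/(1+W_j)^2\le\int_0^\infty(1+w)^{-2}dw=1$, where $j$ ranges over the reached batches. By (1) and (W2), the sum $\sum_{j,s}f_jy_j(s)$ grows at rate at most 2, and only during waiting. Its expected final value is at most $2A$. By Lemma 1, and because classes are powers of 4, the anchors' facilities cost at most $16/3$ times this sum.

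Next, consider first batches. Associate with each group $g$ the payments, of total $cf_g$, that triggered it. Two groups share payments only if they have the same scale $\rho$ and centers within $4\rho$. Centers of equal scale and class are more than $8\rho$ apart. So $g$ shares payments with no other group of its class, and with at most one group of each cheaper class. Discarding the payments shared with cheaper groups leaves at least $2cf_g/3$, and the remainders are disjoint. Hence first batches cost at most $\sum_g2cf_g\le3A$ in expectation.

Finally, consider later batches. At uncrowded moments $W_j\le\Lambda$, so (1) gives $y_j(s)\ge m_j(s)/(1+\Lambda)^2$. The sum $\sum_{j,s}f_jm_j(s)$ grows only at uncrowded waiting moments, at rate at most
$$\sum_{j\text{ reached}}\big(v_j(s)+m_j(s)\big)\le\Lambda+(1+\Lambda)^2\le3\Lambda^2.$$
So the loads, weighted by class, total at most $3\Lambda^2A$. A batch of size $2T$ has expected cost at most $4Tf_g$ and follows a batch of load $\Lambda^2T$. Later batches therefore cost at most $12A$ in expectation. □

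**Payments Near One Facility.** The next lemma is the reason why only older batches enter $W_j$. It bounds the waiting that a batch sees over all scales together, with no union bound over the scales. We write $\ln_+a=\max\{0,\ln a\}$.

**Lemma 3.** *Fix a batch $j$ and a service $s$ offered in its family. Let $v=v_j(s)$ and $\bar v=\max\{v,1\}$. Let $f_j\theta$ be the total waiting time at moments for $s$ that reach $j$. Then $\theta\le\ln_+(1/v)+Z$ for a random variable $Z\ge0$ with*
$$\mathbb E[Z]\le C\big(\chi(\bar v)-\chi(2\bar v)\big),\qquad \mathbb E[Z^2]=O(1).$$

*Proof.* Let $W$ be the largest value of $W_j$ at a waiting moment for $s$ that reaches $j$, or 0 if there is none. We claim that $\Pr[W\ge w]\le e^{-w}$ for $w>0$.

The moments for $s$ that reach $j$ with $W_j\ge w$ form a deterministic set. If it is nonempty, choose a member of smallest scale $\rho_0$. The batches counted in $W_j$ at this moment all exist as soon as $j$ does. With probability at least $1-e^{-w}$, one of them sampled a facility offering $s$. That facility is within $29\rho_0$ of the center of $j$. It is therefore within $39\rho$ of every moment in the set, where $\rho\ge\rho_0$ is the scale of that moment. By (W1), none of these moments is then waiting. This proves the claim.

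By (1), we have $1\ge y_j(s)\ge v(e^\theta-1)/(1+W)^2$. Also, $\theta>0$ implies $W\ge v$. So we may take $Z=\mathbf 1[W\ge v]\,\ln(1+(1+W)^2)$. The claim gives $\mathbb E[Z^2]=O(1)$ and
$$\mathbb E[Z]\le\int_v^\infty e^{-w}\ln\big(1+(1+w)^2\big)\,dw\le C\,\frac{e^{-(\bar v+1)/2}}{\bar v+1}\le C\big(\chi(\bar v)-\chi(2\bar v)\big)$$
for a suitable absolute constant $C\ge2$. □

**Lemma 4.** *Over the lifetime of a group $g$, the value $\mathrm{val}(F_g,H_g)$ increases by $O(\log^3 2k)$.*

*Proof.* There are $O(\log 2k)$ batches, so it suffices to bound the increase by $3\Lambda^2$ while one batch $j$ is the latest. Let $T$ and $z$ be its size and distribution. In this period, $H_g(\varphi)$ increases by $\sum_{s\in\sigma_\varphi}\mathbb E[u_j(s)]$. Let $z'$ attain (2) at the end of the period. By the first-order optimality of $z$, the value increases by at most
$$\sum_s\Big(\mathbb E[u_j(s)]\,z'[s]-\int_{z[s]}^{z'[s]}\big(\psi'(z[s])-\psi'(w)\big)\,dw\Big),\tag{3}$$
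where $s$ ranges over the services offered in $F_g$. We show that $T$ times the term of $s$ is at most $3\,\mathbb E[m_j(s)]$. The load is at most $\Lambda^2T$, so this proves the lemma.

Write $u=u_j(s)$, $m=m_j(s)$, $v=Tz[s]$, and $v'=Tz'[s]$. The integral in (3) is nonnegative. So the term for $v'<v$ is at most the term for $v'=v$, and we may assume $v'\ge v$.

Since $T\ge c$, we have $\chi(cv/T)-\chi(cw/T)\ge\chi(v)-\chi(w)$ for $w\ge v$. Hence $T$ times the term is at most $\mathbb E[u]\,v'-2G(v')$, where
$$G(v')=C\int_v^{v'}\big(\chi(v)-\chi(w)\big)\,dw.$$
Split $u=u_1+u_2$, where $u_1=\min\{u,\ln_+(1/v)\}$.

If $v<1$, then $C(\chi(v)-\chi(w))\ge\ln(\min\{w,1\}/v)$ for $w\ge v$. In every outcome, therefore,
$$u_1v'-G(v')\le u_1v+\int_v^{ve^{u_1}}\Big(u_1-\ln\frac wv\Big)dw=v(e^{u_1}-1)\le m.$$
If $v\ge1$, then $u_1=0$, and again $u_1v'-G(v')\le m$.

By Lemma 3, $u_2\le Z$. So $\mathbb E[u_2]\,v'-G(v')$ is nonincreasing for $v'\ge2\bar v$, and is always at most $2\bar v\,\mathbb E[u_2]$. Whenever $u_2>0$, we have $ve^{u_1}=\bar v$, and hence $m\ge\bar vu_2$. Thus $\mathbb E[u_2]\,v'-G(v')\le2\,\mathbb E[m]$. Adding the two bounds gives $3\,\mathbb E[m]$. □

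Put
$$L=1+\frac{\log(nk)}{\log b},\qquad R_1=\frac kc+L\,(c+\log^3 2k).$$

**Lemma 5.** *For every facility $\varphi$,*
$$\sum\max\{0,\ a-b\cdot d(x,\varphi)\}=O(R_1f_\varphi),$$
*where the sum is over the demands $(x,s,\alpha)$ with $s\in\sigma_\varphi$, and $a$ is the payment of the demand.*

*Proof.* Let $f=f_\varphi$. Payments grow at rate at most 1, and every moment of such a demand with $t\ge b\cdot d(x,\varphi)$ hits $\varphi$. It suffices to bound the payments at moments that hit $\varphi$.

Such a moment satisfies $d(x,\varphi)\le\rho\le t<t^*\le\max\{f,d(x,\varphi)\}$, so $\rho<f$. Moments of scale below $f/(bN)$ have $t<f/N$ and contribute at most $f$ in total. There remain $O(L)$ scales.

*Uncrowded moments.* Using the final scores, let $\Phi(\rho)$ be the maximum of $\mathrm{val}(F(\varphi',\rho),H_{\ge\rho})$ over all facilities $\varphi'$ of cost $f$. For $\rho\ge f$, the scores vanish, so $\Phi(\rho)\le4Ck/c$. We claim that
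$$\Phi(\rho)\le\Phi(b\rho)+c+O(\log^3 2k).\tag{4}$$

Fix $\varphi'$. A moment of scale $\rho$ that hits a member of $F(\varphi',\rho)$ lies within $2\rho$ of $\varphi'$. Until $(\varphi',\rho)$ triggers, such moments add at most $c$ to each score. If the pair never triggers, then $H_{\ge\rho}\le H_{\ge b\rho}+c$ on $F(\varphi',\rho)$, and the value is at most $\Phi(b\rho)+c$.

Otherwise, from the trigger on, there is a group $g$ of scale $\rho$ with $F(\varphi',\rho)\subseteq F_g$. After its creation, every moment of scale at least $\rho$ that hits a member of $F_g$ reaches $g$. Earlier moments of larger scale are included in its initial score. Hence $H_{\ge\rho}\le H_g+c$ on $F(\varphi',\rho)$. Since $b\ge9$, we have $F_g\subseteq F(\varphi_g,b\rho)$, so the initial value of $g$ is at most $\Phi(b\rho)$. Lemma 4 now gives (4).

Iterating (4) down to the smallest remaining scale $\rho_0$ yields $H_{\ge\rho_0}(\varphi)\le\Phi(\rho_0)=O(R_1)$. Note that the term $k/c$ is incurred only once.

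*Crowded moments.* Fix a scale $\rho$. Until $(\varphi,\rho)$ triggers, this scale contributes at most $cf$. Afterwards, all moments of scale $\rho$ that hit $\varphi$ reach one group $g$ of scale $\rho$ and class $f$.

Fix $s\in\sigma_\varphi$, and consider the crowded moments for $s$ of scale $\rho$ that reach $g$. With probability at least $1-e^{-\Lambda}$, a batch reached by the earliest of them sampled a facility offering $s$. As in Lemma 3, none of them is then waiting. In any case, their total waiting time is at most $f\theta$, where $\theta$ refers to the first batch of $g$. That batch has intensity at least $1/k$. By Lemma 3 and the Cauchy–Schwarz inequality, their payment is $O(fe^{-\Lambda/2}\log 2k)=O(f/k)$.

Summing over services and scales gives $O(Lcf)$. □

**Algorithm's Cost in Steps 1–3.** From now on, $U$ denotes the set left after Step 2 of a round. Let $P$ be the sum of $\alpha|U|$ over all rounds of all requests.

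In a round, the cost of Step 1 and the payments of Step 2 total at most $\alpha$ per service present at its start. This is twice the previous round's contribution to $P$. In the first round of a request, it is at most $D_r/n\le Opt/n$. Step 3 uses at most $Q$ radii and has expected cost at most $3\alpha|U|$. By Lemma 2,
$$\mathbb E[Alg]=O\big(\mathbb E[P]+Opt\big).\tag{5}$$

Fix a facility $\varphi$ of an optimal solution, and let $f=f_\varphi$. Consider the rounds of the requests that this solution connects to $\varphi$. For such a round, write $d=d(r,\varphi)$ and $p=|U\cap\sigma_\varphi|$, and call $\alpha p$ its *charge*. The charges, summed over all optimal facilities, are at least $P$. There are three types of rounds.

*Type 1: $\alpha\ge2bd$.* Each of the $p$ services was rejected and paid $\alpha\le2(\alpha-bd)$. By Lemma 5, these rounds have total charge $O(R_1f)$.

*Type 2: $\alpha<2bd$ and $\alpha p\le100\mu bd$.* For one request, the rounds with $\alpha\le d/k$ have total charge at most $2d$, and there are at most $Q$ other rounds of this type. So the request contributes $O(Q\mu b\,d)$.

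*Type 3: $\alpha<2bd$ and $\alpha p>100\mu bd$.* Here $p>50\mu$, so the optimal solution obtains many services through one connection. Step 3 is designed for these rounds. They do not occur if $\mu=k$.

**Lemma 6.** *The expected total charge of the rounds of Type 3 is $O(QM^4\log(nkb)\,f)$.*

*Proof.* Since Step 1 has ended, $\alpha p<d+f$. Together with $\alpha p>100\mu bd$, this gives $d<f$ and $\alpha p<2f$. A request with $d\le f/(nkb)$ contributes at most $4bdk\le4f/n$.

Classify the other requests by the power of two $\rho\in[d,2d)$. There are $O(\log(nkb))$ values. We fix $\rho$, consider only the Type 3 rounds with this value, and bound their expected charge by $O(QM^4f)$.

In these rounds $d/k<\alpha<2bd$, so Step 3 uses the radius $\rho$. We refer to its lists as the first, second, and third list. Call a member *cheap* if it costs at most $f$. A list *succeeds* if its draw $\xi$ is small enough to open a facility of cost $f$. In that case, all its cheap members are opened.

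All the requests considered lie within $\rho$ of $\varphi$. A facility opened from a list of an earlier round is thus within $5\rho$ of the current request. Moreover, $\alpha p>50\mu b\rho\ge450M^4\rho$. Since Step 1 has ended, such a facility offers at most
$$\frac{5\rho}{\alpha}\le\frac{p}{90M^4}\tag{6}$$
services of the current set $U$.

We use the following fact twice. Suppose that each round in a sequence succeeds with conditional probability at least its charge divided by $K$. Then the expected charge up to and including the first success is at most $K$, because at most one success occurs in this period.

*The first list.* It has at most $k/(\mu M)=M^4$ members and succeeds with probability at least $\alpha p/(QM^4f)$. The expected charge through its first success is at most $QM^4f$. We now consider only later rounds. Let $\sigma'$ be the set of services of $\sigma_\varphi$ missed by the cheap members opened at that success. By (L), $|\sigma'|<\mu M$. By (6), in each later round, at most $p/90$ services of $U\cap\sigma_\varphi$ lie outside $\sigma'$.

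Call a round *long* if its third list has more than $M^2p/\tau$ cheap members, and *short* otherwise. This is determined before the round's draws.

*Long rounds.* Here $|U|\ge M^2p$. The second list has at most $2k/\tau=2M^6$ members and succeeds with probability at least $\alpha p/(2QM^4f)$. The expected charge of long rounds through the first such success is at most $2QM^4f$.

We show that no long round follows this success. Let $S'$ be the set of services offered by the cheap members of the successful second list. Consider a later long round. Every cheap member of its third list was scanned for that second list, whose radius is $3\rho$. By (L), each such member offers fewer than $\tau/2$ services outside $S'$. It also contributes at least $\tau$ new services of $U$ to its own list. Hence $|U\cap S'|\ge M^2p/2$. But (6) gives $|U\cap S'|\le2M^6p/(90M^4)=M^2p/45$, a contradiction.

*Short rounds.* The third list succeeds with probability $\alpha\tau/(Qf)$, which is less than 1 because $\alpha\tau\le\alpha p<2f$. Call a service of $\sigma'$ *seen* if it belonged to $U$ in an earlier short round whose third list succeeded. We claim that in every short round, $U$ contains at least $p/2$ unseen services of $\sigma'$.

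Suppose that this held in the earlier successful short rounds, whose values of $p$ were $p_1,\dots,p_i$. Then
$$p_1+\dots+p_i\le2|\sigma'|\le2\mu M,\tag{7}$$
and so $i\le M/25$. The third lists of these rounds have at most $M^2\cdot2\mu M/\tau=2M^4$ cheap members in total. By (6), these offer at most $2p/90$ services of the current $U$. By (L), they miss at most $i\tau\le\mu/25\le p/4$ seen services. So at least $p-p/90-2p/90-p/4\ge p/2$ services of $U\cap\sigma'$ are unseen. This proves the claim.

Thus (7) holds for the whole sequence of successful short rounds. Taking expectations gives
$$\mathbb E\Big[\sum_{\text{short rounds}}p\cdot\frac{\alpha\tau}{Qf}\Big]\le2\mu M.$$
The expected charge of the short rounds is therefore at most $2QM^2f$. □

Summing over the optimal facilities and using (5), the competitive ratio is
$$O\Big(\frac kc+L\,(c+\log^3 2k)+Q\mu b+Q\log(nkb)\Big(\frac k\mu\Big)^{4/5}\Big),\tag{8}$$
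where the last term is absent if $\mu=k$.

**Choice of Parameters.** Suppose first that $k\ge(\log n)^{1+\varepsilon}$, and let $\gamma=\varepsilon/(1+\varepsilon)$. Then $h=\Theta(1+\log n/\log k)$ and $h\le\log n\le k^{1-\gamma}$. Take
$$c=\sqrt{k/h},\qquad b=9k^{\gamma/20},\qquad \mu=\sqrt{kh}\cdot k^{-\gamma/18}.$$
We have $c\ge k^{\gamma/2}$ and $k^{4/9}\le\mu\le k$. Also $L=O_\varepsilon(h)$, $Q=O(\log k)$, and $\log(nkb)=O(h\log k)$. Since $k/\mu=ck^{\gamma/18}\le c^{10/9}$, the last term of (8) is $O(hc^{8/9}\log^2k)$. Every term of (8) is thus $O_\varepsilon(\sqrt{kh})$.

For $k\le\log^2n$, take $b=9$, $c=\max\{1,\sqrt{k/\log n}\}$, and $\mu=k/c$. Then (8) becomes
$$O\big(\sqrt{k\log n}\,\log 2k+\log n\,\log^3 2k\big).$$
Here $h=\Omega(\log n/\log\log n)$, so this is $O((h+\sqrt{kh})(\log\log n)^4)$. It is also $O(\sqrt k\log n/\log\log n)$ if $k\ge\sqrt{\log n}$.

For $k<\sqrt{\log n}$, take instead $b=9(\log n)^{1/4}$, $c=1$, and $\mu=k$. This gives the smaller bound $O(\log^3(2k)\log n/\log\log n)$.

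Using the first choice with $\varepsilon=1$ for $k>\log^2n$ covers all values of $k$. With Theorem 1, we obtain our main result.

**Theorem 2.** (Upper Bound). *Consider metric OMCFL with general facility costs and known $n$.*

*(i) For every fixed $\varepsilon>0$ and $k\ge(\log n)^{1+\varepsilon}$, there is a randomized algorithm with competitive ratio $O_\varepsilon\big(\sqrt{k(1+\log n/\log k)}\big)$. This is asymptotically optimal if also $k\le n^2$.*

*(ii) For all $k$, there is a randomized algorithm whose competitive ratio is both $O\big((h+\sqrt{kh})(\log\log n)^4\big)$ and $O(\sqrt k\log n/\log\log n)$.*

**Non-metric Distances.** Suppose now that there are $m$ locations and that each request reveals arbitrary nonnegative distances to them.

At each location, keep the list formed from its facilities with $X=S$ and $\lambda=\sqrt k$. For each service available there, also keep a cheapest facility offering it. At most $2mk$ facilities are kept. By (L), any facility can be replaced by at most $2\sqrt k$ kept facilities at the same location, none of them more expensive. Restricting to the kept facilities thus increases $Opt$ by a factor of at most $2\sqrt k$.

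We now use the *online multicast* problem. There, each arriving client is attached to at most one node in each of several edge-weighted rooted trees, and a path from one of its nodes to the root must be bought. With $n'$ clients and $m'$ edges, there is a randomized $O(\log n'\log m')$-competitive algorithm (Alon et al., 2006). The same bound holds when the trees grow online (Azar and Iluz, 2026).

Give each kept facility $\varphi$ a tree with a root edge of weight $f_\varphi$. Below it, add one leaf edge of weight $d(r,\varphi)$ for each request $r$, contracting edges of weight 0. Each pair $(r,s)$ with $s\in S_r$ is a client, attached to the leaves of $r$ in the trees of the facilities offering $s$. This is exactly the restricted instance, with $n'\le nk$ and $m'\le2mk(n+1)$.

**Theorem 3.** (Non-metric Upper Bound). *Non-metric OMCFL with general facility costs and $m$ locations admits a randomized algorithm with competitive ratio $O(\sqrt k\log(nk)\log(mnk))$. For $k\le n^2$, every randomized algorithm has ratio $\Omega(\sqrt k)$, by the single-point instance of Section 4.*

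## 7 CONCLUDING REMARKS & FUTURE WORK

For $(\log n)^{1+\varepsilon}\le k\le n^2$, we have determined the randomized competitive ratio of metric OMCFL up to a constant factor. In this range, arbitrary costs in an arbitrary metric are no harder than costs on the line that only count services.

For smaller $k$, our bounds can differ by a power of $\log\log n$, and we do not know whether $h+\sqrt{kh}$ is the right answer there. The logarithmic factors in Theorem 3 are also not known to be necessary.

Our subroutine computes exact probabilities over its own coins. It would be useful to obtain the same ratio in time polynomial in the number of facilities, services, and requests. Whether a deterministic algorithm can achieve it is also open, as is the case of facilities with capacities.
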